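\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{The Limits of Reformulation in Continuous-Time Linear Optimization with a State Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Lagrange multiplier of a state constraint in a continuous-time linear program is in general a measure. We ask whether bounded multipliers can be recovered by rewriting the feasible set exactly, with auxiliary variables and independently of the cost. For a smooth Volterra state constraint of order greater than one that satisfies Slater's condition, they can, by a Volterra system with bounded kernel on a longer horizon. For a constraint of order one with a regular boundary arc, no such system has even integrable multipliers for all costs. If unbounded kernels are admitted, then for order one, under both assumptions and for nondecreasing $\psi\geq0$, multipliers with $\int u\,e^{\psi(u)}<\infty$ can be secured if and only if $\int_1^\infty\psi(r)r^{-2}dr<\infty$. This lower bound holds for every linear reformulation with bounded slacks over a finite measure space.
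\end{abstract}

\section{Introduction}

The subject of this paper is the following continuous-time linear program with a state constraint:
$$
\begin{array}{ll}
\mbox{minimize} & F(z)=\displaystyle\int_0^T c(t)^\top z(t)\,dt\\[2mm]
\mbox{subject to} & A(t)z(t)\leq b(t)~\mbox{a.e. in}~[0,T],\\[1mm]
& x_z(t)\geq0~\mbox{in}~[0,T],\\[1mm]
& z\in L^\infty([0,T];\R^n),
\end{array}
\eqno{\mathrm{(SLP)}}
$$
where
$$
x_z(t)=x_0(t)+\int_0^t(t-s)^{\alpha-1}h(t,s)^\top z(s)\,ds .
$$
The $m\times n$ matrix $A$ and the vectors $b$ and $c$ are measurable and essentially bounded. The functions $x_0:[0,T]\to\R$ and $h:[0,T]^2\to\R^n$ are of class $C^2$. The real number $\alpha\geq1$ is the \emph{order} of the state constraint. If $\alpha$ is an integer and $h(t,t)\neq0$, then $z(t)$ first appears in the $\alpha$-th derivative of $x_z$, so this is the usual notion from optimal control.

Continuous-time linear programming began with Bellman \cite{bellman}. Tyndall \cite{tyndall}, Levinson \cite{levinson}, Grinold \cite{grinold} and Reiland \cite{reiland} developed a duality theory in which the dual variables are bounded functions. Reiland also showed by an example that such a theory needs a constraint qualification.

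De Oliveira \cite{oliveira} studied (SLP) without the state constraint. He obtained bounded Karush-Kuhn-Tucker multipliers, strong duality and complementary slackness from conditions on the almost active, or $\beta$-active, rows of $A(t)$. As a further problem he proposed systems of the form
\begin{equation}\label{announced}
A(t)z(t)\leq b(t)+\int_0^tK(t,s)z(s)\,ds,\qquad z(t)\geq0 .
\end{equation}
A state constraint is a row of (\ref{announced}) in which $A(t)$ vanishes, and it is well known that its multiplier may be a Dirac measure.

This does not yet settle how far a theory with bounded multipliers can reach, because multipliers and constraint qualifications depend on how the feasible set is written. We therefore ask whether the feasible set has \emph{some} description in which every cost that attains its minimum has a bounded multiplier. Auxiliary variables are allowed, but the description must not depend on the cost. We call such a description a \emph{lifting}. The answer depends on the order.

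\begin{enumerate}
\item[(i)] Let $\alpha>1$ and let the state constraint satisfy Slater's condition. Then there is a lifting by a Volterra system on $[0,T+1]$, with bounded kernel, that has bounded multipliers for all such costs. Nothing is required of the rank of $A(t)$ (Theorem \ref{positive}).
\item[(ii)] Let $\alpha=1$ and let some feasible solution have a regular boundary arc. Then no lifting with bounded kernel has even integrable multipliers for all such costs (Theorem \ref{negative}). This applies already to $|z|\leq1$, $1+\int_0^tz\geq0$ on $[0,2]$.
\item[(iii)] Let $\alpha=1$, make both assumptions, and admit unbounded kernels. For nondecreasing $\psi\geq0$, there is a lifting with multipliers satisfying $\int u\,e^{\psi(u)}<\infty$ if and only if
$$
\int_1^\infty\frac{\psi(r)}{r^2}\,dr<\infty
$$
(Theorems \ref{upper} and \ref{lower}). Thus multipliers that lie in every $L^p$ with $p<\infty$ can be achieved, while exponentially integrable ones cannot. The lower bound covers all linear reformulations with bounded slacks over a finite measure space.
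\end{enumerate}

Let us compare these results with earlier work. Constraint qualifications for continuous-time problems, including the recent AKKT-regularity of Moreira, do Monte and de Oliveira \cite{moreira}, are conditions on a given description. The counterexamples known to us also concern a given description. By (ii), there is a feasible set with constant data for which every qualification that guarantees integrable multipliers fails in every description with bounded kernel.

State constraints are usually handled in one of three ways. One may admit measures as dual variables, as do Pullan \cite{pullan} and Shindin and Weiss \cite{shindin} for continuous linear programs, and Bonnans, de la Vega and Dupuis \cite{bonnans} for integral equations. One may restrict the cost. For instance, Hager \cite{hager} obtained multipliers with bounded density inside the time interval for first-order constraints and smooth, strongly convex costs. Or one may perturb the feasible set, as in the Lavrentiev regularization of Meyer, R\"osch and Tr\"oltzsch \cite{meyer}. Result (i) keeps the dual space, the class of costs and the feasible set. In contrast with Hager's setting, order one is here the exceptional case. We know of no earlier result of type (i), (ii) or (iii).

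Several ideas come from finite dimensions. Borwein and Wolkowicz \cite{borwein} and Ramana \cite{ramana} removed constraint qualifications by rewriting a convex program or its dual. That a lifting gives a nonnegative factorization of the slacks is due to Yannakakis \cite{yannakakis}; see \cite{gouveia} for convex sets. The averaging in the proof of Theorem \ref{lower} is in the spirit of the hyperplane separation bound, which Rothvoss \cite{rothvoss2} attributes to Fiorini, and of the nonnegative nuclear norm of Fawzi and Parrilo \cite{fawzi}. The rescaling of slacks in Proposition \ref{pointwise} follows the normalization of factorizations in \cite{rothvoss1}. We also use three classical tools: the Faber--Schauder expansion, Rademacher functions and the gliding hump method.

Section \ref{prelim} contains the definitions and the auxiliary results. Results (i) and (ii) are proved in Section \ref{optim}. Section \ref{duality} treats the dual problem and proves (iii). The last section lists what remains open.

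\section{Preliminaries}\label{prelim}

This section fixes the notation, defines liftings and their multipliers, and proves some lemmas.

Let $\Omega_0$ be the set of all $z\in L^\infty([0,T];\R^n)$ with $A(t)z(t)\leq b(t)$ a.e., and let
$$
\Omega=\{z\in\Omega_0:x_z\geq0\}
$$
be the feasible set of (SLP). We assume $\Omega\neq\emptyset$. A cost $c\in L^\infty([0,T];\R^n)$ is \emph{solvable} if $F$ attains its minimum on $\Omega$. The minimum is then denoted by $F^*$.

We write $\kappa(t,s)=(t-s)^{\alpha-1}h(t,s)$ for $s<t$ and $\kappa(t,s)=0$ otherwise. The letter $C$ denotes constants that may change from line to line.

The rows of $A(t)$ are $a_i(t)^\top$. As in \cite{oliveira}, the $\beta$-active constraints at $\bar z\in\Omega_0$ are indexed by
$$
I_\beta(t)=\{i:b_i(t)-a_i(t)^\top\bar z(t)\leq\beta\}.
$$
The full rank condition $\beta$-FR of \cite{oliveira} asks that the Gram determinant of these rows be essentially bounded away from zero.

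The constructions use the first of the following assumptions, and the lower bounds use the second.

\begin{description}
\item[(S)] \emph{Slater's condition.} Some $z\in\Omega_0$ satisfies $x_z(t)>0$ for all $t\in[0,T]$.
\item[(B)] \emph{Regular boundary arc.} There are $\bar z\in\Omega$, $0\leq t_0<t_1\leq T$, $\beta>0$ and $g\in L^\infty([t_0,T];\R^n)$ such that $x_{\bar z}=0$ on $[t_0,t_1]$ and, a.e. in $[t_0,T]$,
$$
h(t,t)^\top g(t)=1,\qquad a_i(t)^\top g(t)=0\quad(i\in I_\beta(t)).
$$
\end{description}

Such a $g$ exists if the determinant bound of $\beta$-FR holds on $[t_0,T]$ after $h(t,t)$ is adjoined to the $\beta$-active rows.

\begin{definition}\label{deflift}
A \emph{lifting} of $\Omega$ consists of a real vector space $Y$, a finite measure space $(X,\mu)$, a linear map $\Pi:Y\to L^\infty([0,T];\R^n)$ and an affine map $\sigma:Y\to L^\infty(\mu)$, called the slack, such that
$$
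\Omega=\{\Pi y: y\in Y,~\sigma(y)\geq0\}.
$$
\end{definition}

Since $Y$ is arbitrary, any homogeneous linear equations may be built into it.

\begin{definition}
A \emph{Volterra lifting} is a lifting of the following form. The space $Y$ is $L^\infty([0,T'];\R^{n'})$, with $T'\geq T$ and $n'\geq n$. The function $\Pi y$ consists of the first $n$ components of $y$, restricted to $[0,T]$. The slack is
\begin{equation}\label{slack}
\sigma(y)(t)=d(t)+\int_0^tK(t,s)y(s)\,ds-B(t)y(t)\in\R^{m'},
\end{equation}
where $B$, $d$ and $K$ are measurable, and $B$, $d$ and $t\mapsto\int_0^t\|K(t,s)\|\,ds$ are essentially bounded. Here $X$ consists of $m'$ copies of $[0,T']$ with Lebesgue measure. The lifting has \emph{bounded kernel} if $K$ is essentially bounded.
\end{definition}

Sign constraints and equations can be included among the rows of (\ref{slack}). Conversely, writing free variables as differences turns $\sigma(y)\geq0$ into a system of the form (\ref{announced}).

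\begin{definition}
A \emph{multiplier} for a solvable cost, in a given lifting, is a function $u\in L^1(\mu)$ with $u\geq0$ and
\begin{equation}\label{mult}
F(\Pi y)-F^*=\int_Xu\,\sigma(y)\,d\mu\qquad\mbox{for all }y\in Y.
\end{equation}
\end{definition}

Consider a Volterra lifting, let $\tilde c$ be $c$ extended by zeros, and put
$$
(K^*u)(t)=\int_t^{T'}K(s,t)^\top u(s)\,ds .
$$
Compare the linear parts in (\ref{mult}), and then the values at an optimal solution $\bar y$ of the lifted problem. This shows that, for $u\geq0$, (\ref{mult}) is equivalent to the Karush-Kuhn-Tucker conditions
\begin{equation}\label{kkt}
\tilde c+B^\top u-K^*u=0,\qquad u^\top\sigma(\bar y)=0\qquad\mbox{a.e. in }[0,T'].
\end{equation}

The lower bounds use only the costs $c_\tau=\kappa(\tau,\cdot)$, for which $F(z)=x_z(\tau)-x_0(\tau)$. If $\bar z\in\Omega$ and $x_{\bar z}(\tau)=0$, then $\bar z$ is optimal for $c_\tau$, and (\ref{mult}) becomes
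\begin{equation}\label{factor}
x_{\Pi y}(\tau)=\int_Xu_\tau\,\sigma(y)\,d\mu\qquad\mbox{for all }y\in Y.
\end{equation}

\begin{lemma}\label{arc}
Let $\alpha=1$ and assume (B). There is $\eta>0$ with the following property. If $f\geq0$ is $\eta$-Lipschitz on $[0,T]$ and vanishes outside $(t_0,t_1)$, then some $z\in\Omega$ satisfies $x_z=f$ on $[t_0,t_1]$.
\end{lemma}

\begin{proof}
The Volterra equation
$$
v(t)+\int_{t_0}^t\partial_th(t,s)^\top g(s)v(s)\,ds=f'(t),\qquad t\in[t_0,T],
$$
has a bounded kernel. Its Neumann series therefore gives a solution with $\|v\|_\infty\leq C\eta$. Put $z=\bar z$ on $[0,t_0)$ and $z=\bar z+vg$ on $[t_0,T]$. Differentiation shows that $x_z=x_{\bar z}+f\geq0$. The $\beta$-active pointwise constraints keep their slacks. The other slacks exceed $\beta$ and change by at most $C\eta$. Hence $z\in\Omega$ if $\eta$ is small.
\end{proof}

For $j\geq0$ and $0\leq k\leq2^j$, let $t_{jk}=k2^{-j}T$. Let $V_j$ be the space of continuous functions on $[0,T]$ that are affine between consecutive nodes $t_{jk}$. Let $\varphi_{jk}\in V_j$ equal $1$ at $t_{jk}$ and $0$ at the other nodes, so that $\sum_k\varphi_{jk}=1$. We put
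$$
P_jf=\sum_kf(t_{jk})\varphi_{jk},\qquad P_{-1}=0,\qquad\Delta_j=P_j-P_{j-1}.
$$

\begin{lemma}\label{kernel}
Let $\alpha>1$ and $\gamma=\min\{\alpha-1,1\}$. The functions $\kappa_{jk}(s)=(\Delta_j\kappa(\cdot,s))(t_{jk})$ satisfy
$$
\sup_s\sum_k\|\kappa_{jk}(s)\|\leq C2^{-\gamma j},\qquad\int_0^T\|\kappa_{jk}(s)\|\,ds\leq C2^{-(1+\gamma)j}.
$$
Moreover, $\|\Delta_jx_0\|_\infty\leq C4^{-j}$ and $\|\Delta_jx_z\|_\infty\leq C(1+\|z\|_\infty)2^{-(1+\gamma)j}$.
\end{lemma}

\begin{proof}
The case $j=0$ holds because the data are bounded. Let $j\geq1$ and $\delta=2^{-j}T$. For absolutely continuous $f$, the value $\Delta_jf(t_{jk})$ is zero if $k$ is even, and
\begin{equation}\label{second}
\Delta_jf(t_{jk})=-\frac12\int_{t_{jk}-\delta}^{t_{jk}}\bigl(f'(t+\delta)-f'(t)\bigr)\,dt\qquad\mbox{if $k$ is odd.}
\end{equation}
This gives the bound for $x_0$.

Let $\rho(r)=r^{\alpha-2}$ for $r>0$ and $\rho(r)=0$ otherwise. Then $\kappa(\cdot,s)$ is absolutely continuous, and $\partial_t\kappa(t,s)$ is the product of $\rho(t-s)$ and the $C^1$ function $(\alpha-1)h+(t-s)\partial_th$. Therefore
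\begin{equation}\label{modulus}
\|\partial_t\kappa(t+\delta,s)-\partial_t\kappa(t,s)\|\leq C|\rho(t-s+\delta)-\rho(t-s)|+C\delta\rho(t-s).
\end{equation}
Since $\rho$ is monotone on $(0,\infty)$, the integral $\int_{-T}^T|\rho(r+\delta)-\rho(r)|\,dr$ is at most $2\delta^{\alpha-1}/(\alpha-1)$ if $\alpha<2$, and at most $\delta\rho(2T)$ if $\alpha\geq2$. So the integral of (\ref{modulus}) in either variable is at most $C\delta^\gamma$.

The intervals of integration in (\ref{second}) are disjoint and have length $\delta$. Both bounds on $\kappa_{jk}$ follow. The second of them, together with the bound for $x_0$, gives the bound for $x_z$.
\end{proof}

The next lemma corrects the Faber--Schauder expansion of a nonnegative function so that all its terms become nonnegative.

\begin{lemma}\label{monotone}
Let $\gamma>0$ and let $f\geq0$ satisfy $\|\Delta_jf\|_\infty\leq L2^{-(1+\gamma)j}$ for all $j\geq0$. Then there are nonnegative $p_j,q_j\in V_j$, with norms $O(2^{-(1+\gamma)j})$, such that
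$$
\Delta_jf=p_j+q_j-q_{j-1}\quad(j\geq0),\qquad q_{-1}=0 .
$$
\end{lemma}

\begin{proof}
Put $\varepsilon_j=L2^{-(1+\gamma)j}/(2^\gamma-1)$ and
$$
q_j=P_j\min\{f,\varepsilon_j\},\qquad f_j=P_jf-q_j=P_j(f-\varepsilon_j)^+,\qquad p_j=f_j-f_{j-1},
$$
with $f_{-1}=0$. The identity, the norm bounds and the inequalities $q_j\geq0$ and $p_0\geq0$ are immediate. It remains to show that $p_j(t_{jk})\geq0$ for $j\geq1$.

For even $k$ this holds because $\varepsilon_j\leq\varepsilon_{j-1}$. Let $k$ be odd. If $f\leq\varepsilon_{j-1}$ at both neighbouring nodes, then $f_{j-1}(t_{jk})=0\leq f_j(t_{jk})$. Otherwise $q_{j-1}(t_{jk})\geq\varepsilon_{j-1}/2=2^\gamma\varepsilon_j$, and so
$$
p_j(t_{jk})=(\Delta_jf-q_j+q_{j-1})(t_{jk})\geq-L2^{-(1+\gamma)j}-\varepsilon_j+2^\gamma\varepsilon_j=0 .
$$
\end{proof}

We next show that the pointwise constraints cause no difficulty once auxiliary variables are allowed. For measurability we use the Tarski--Seidenberg theorem and semialgebraic choice \cite[Chapters 2 and 6]{dries}, in the following form. Suppose that a relation between $p\in\R^k$ and $q\in\R^l$ is given by a first-order formula in polynomial inequalities. Then the set of $p$ related to some $q$ is Borel, and on this set $q$ can be chosen as a Borel function of $p$.

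\begin{proposition}\label{pointwise}
The set $\Omega_0$ has a Volterra lifting on $[0,T]$ with $K=0$, in variables $(z,\zeta)\in L^\infty([0,T];\R^{n+m})$, in which every cost that attains its minimum on $\Omega_0$ has a bounded multiplier.
\end{proposition}

\begin{proof}
Let $P(t)=\{p\in\R^n:A(t)p\leq b(t)\}$ and
$$
\rho_i(t)=\sup_{p\in P(t)}\frac{b_i(t)-a_i(t)^\top p}{1+\|p\|},\qquad M(t)=\bigl[\,A(t)\ \ \operatorname{diag}(\rho_i(t))\,\bigr].
$$
These functions are measurable. Given $z\in\Omega_0$, put $\zeta_i=(b_i-a_i^\top z)/\rho_i$ where $\rho_i>0$, and $\zeta_i=0$ elsewhere. Then $0\leq\zeta_i\leq1+\|z\|$, and $y=(z,\zeta)$ satisfies $My=b$. Conversely, $My=b$ and $\zeta\geq0$ imply $z\in\Omega_0$.

Fix a bounded solution $y_0$ of $My_0=b$, and let $N(t)$ be the orthogonal projector onto the row space of $M(t)$. Then
\begin{equation}\label{sigma0}
\zeta\geq0,\qquad N(y-y_0)\geq0,\qquad-N(y-y_0)\geq0
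\end{equation}
is a lifting of $\Omega_0$ with bounded data.

Let $\bar z$ minimize $F$ on $\Omega_0$. Then $\bar z(t)$ minimizes $c(t)^\top p$ on $P(t)$ for almost every $t$. Otherwise we could select better points measurably and substitute them on a set of positive measure where they are bounded. By linear programming duality there is a measurable $u\geq0$, possibly unbounded, such that for almost every $t$
\begin{equation}\label{lp}
c(t)^\top(p-\bar z(t))=u(t)^\top(b(t)-A(t)p)\qquad\mbox{for all }p\in\R^n.
\end{equation}
For $p\in P(t)$ every term on the right is nonnegative. Hence $v_i:=u_i\rho_i$ satisfies $0\leq v_i\leq\|c\|(1+\|\bar z\|)$.

The vector $\ell=(c,-v)=-M^\top u$ is thus bounded, and $N\ell=\ell$. Taking $p=0$ in (\ref{lp}) gives $\ell^\top y_0=-u^\top b=c^\top\bar z$. Consequently
$$
c^\top(z-\bar z)=v^\top\zeta+\ell^\top N(y-y_0)\qquad\mbox{for all }y=(z,\zeta),
$$
and $(v,\ell^+,\ell^-)$ is a bounded multiplier for (\ref{sigma0}).
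\end{proof}

We denote the slack of (\ref{sigma0}) by $\sigma^0(z,\zeta)$. The last preliminary result is the usual multiplier rule with a measure.

\begin{proposition}\label{measure}
Assume (S). For every solvable cost there are a bounded $u^0\geq0$ and a finite Borel measure $\lambda\geq0$ on $[0,T]$ such that, for all bounded $z$ and $\zeta$,
\begin{equation}\label{rule}
F(z)-F^*=\int_0^T(u^0)^\top\sigma^0(z,\zeta)\,dt+\int_{[0,T]}x_z\,d\lambda .
\end{equation}
\end{proposition}

\begin{proof}
Let $\bar z$ be optimal. The map $z\mapsto x_z$ is affine from the convex set $\Omega_0$ to $C[0,T]$. By (S), its range meets the interior of the nonnegative cone. The convex multiplier theorem \cite[Section 8.3, Theorem 1]{luenberger} then gives $\lambda\geq0$ such that $\int x_{\bar z}\,d\lambda=0$ and $\bar z$ minimizes $F(z)-\int x_z\,d\lambda$ on $\Omega_0$. Apply Proposition \ref{pointwise} to the bounded cost $c-\int\kappa(t,\cdot)\,d\lambda(t)$.
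\end{proof}

If $\beta$-FR holds at $\bar z$, then Theorem 3.2 of \cite{oliveira} gives a bounded multiplier for $Az\leq b$ itself. In that case $\zeta$ is not needed, and $\sigma^0$ can be replaced by $b-Az$.

\section{Optimality Conditions}\label{optim}

In this section we decide when a lifting with bounded kernel has multipliers. For order greater than one, we replace the state constraint by one nonnegative variable and one integral inequality. For order one, we show that every such lifting fails. An example of each case closes the section.

\begin{theorem}\label{positive}
Let $\alpha>1$ and assume (S). Then $\Omega$ has a Volterra lifting on $[0,T+1]$, with bounded kernel and $m+1$ auxiliary variables, in which every solvable cost has an essentially bounded multiplier.
\end{theorem}

\begin{proof}
Let $\gamma=\min\{\alpha-1,1\}$, $\theta=2^{-\gamma/2}$ and $w_j=(1-\theta)\theta^j$, so that $\sum_{j\geq0}w_j=1$.

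\emph{The auxiliary variable.} For $j\geq0$ and $0\leq k\leq2^j$, choose pairwise disjoint intervals $E_{jk},E'_{jk}\subset[0,T]$ of length $Tw_j2^{-j-2}$. This is possible because their total length is at most $T$. For a bounded scalar function $\xi$, put $q_{-1}=0$ and
$$
p_j=\theta^j\sum_k\Bigl(\int_{E_{jk}}\xi\Bigr)\varphi_{jk},\qquad q_j=\theta^j\sum_k\Bigl(\int_{E'_{jk}}\xi\Bigr)\varphi_{jk}.
$$
The number $\theta^j|E_{jk}|$ is a fixed multiple of $2^{-(1+\gamma)j}$. Hence $p_j$ and $q_j$ have norms $O(2^{-(1+\gamma)j})$. Conversely, any nonnegative $p_j,q_j\in V_j$ with norms of this order come from some bounded $\xi\geq0$.

Define the residuals
$$
R_j=\Delta_jx_z-p_j-q_j+q_{j-1}\in V_j .
$$
Since $\sum_{j\leq J}(R_j+p_j)=P_Jx_z-q_J$, we have, with uniform convergence,
\begin{equation}\label{telescope}
x_z=\sum_{j\geq0}(R_j+p_j)\qquad\mbox{for all bounded $z$ and $\xi$.}
\end{equation}

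\emph{The new constraint.} Divide $(T,T+1)$ into intervals $S_j$ of length $w_j$. On $S_j$ choose Rademacher functions $r_{jk}$, $0\leq k\leq2^j$. They take the values $\pm1$, have mean zero and are mutually orthogonal. Put
$$
\sigma^1(z,\xi)(t)=\theta^{-j}\sum_kr_{jk}(t)R_j(t_{jk}),\qquad t\in S_j .
$$
The lifted system is
\begin{equation}\label{lifted}
\sigma^0(z,\zeta)\geq0,\ \ \xi\geq0\quad\mbox{on }[0,T],\qquad\sigma^1(z,\xi)\geq0\quad\mbox{on }(T,T+1).
\end{equation}
Each row is extended by zero to the rest of $[0,T+1]$.

The function $\sigma^1$ depends on $z$ and $\xi$ only through integrals over $[0,T]$, so it has the form (\ref{slack}) with $B=0$. We check that its data are bounded. Let $t\in S_j$. By Lemma \ref{kernel}, the constant term is at most $C\theta^{-j}2^{-j}\leq C$ in absolute value, and the kernel acting on $z$ has norm at most $C\theta^{-j}2^{-\gamma j}\leq C$. The kernel acting on $\xi$ has absolute value $1$ on the intervals $E_{jk}$ and $E'_{jk}$. On $E'_{j-1,l}$ its absolute value is at most $\theta^{-1}\sum_k\varphi_{j-1,l}(t_{jk})\leq2/\theta$. Elsewhere it is zero.

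\emph{The system is a lifting.} Suppose that (\ref{lifted}) holds. The function $\sigma^1$ is nonnegative and has mean zero on each $S_j$, so it vanishes a.e. By orthogonality, all $R_j$ vanish. Now (\ref{telescope}) gives $x_z=\sum_jp_j\geq0$, so $z\in\Omega$.

Conversely, let $z\in\Omega$. By Lemma \ref{kernel}, Lemma \ref{monotone} applies to $f=x_z$. It gives a bounded $\xi\geq0$ for which all $R_j$ vanish. Proposition \ref{pointwise} supplies $\zeta$.

\emph{The multipliers.} Take $u^0$ and $\lambda$ from Proposition \ref{measure}. Put $\Lambda=\lambda([0,T])$ and $\lambda_{jk}=\int\varphi_{jk}\,d\lambda\geq0$, so that $\sum_k\lambda_{jk}=\Lambda$ for every $j$. Define
$$
u^1=\frac1{1-\theta}\Bigl(\Lambda+\sum_k\lambda_{jk}r_{jk}\Bigr)\ \mbox{ on }S_j,\qquad v=\theta^j\lambda_{jk}\ \mbox{ on }E_{jk},
$$
and let $v=0$ outside the intervals $E_{jk}$. Then $0\leq u^1\leq2\Lambda/(1-\theta)$ and $0\leq v\leq\Lambda$. For all bounded $z$ and $\xi$, orthogonality and $|S_j|=(1-\theta)\theta^j$ give
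$$
\int_{S_j}u^1\sigma^1(z,\xi)\,dt=\sum_k\lambda_{jk}R_j(t_{jk})=\int R_j\,d\lambda .
$$
Also $\sum_k\int_{E_{jk}}v\xi\,dt=\int p_j\,d\lambda$. Summing over $j$ and using (\ref{telescope}), we obtain
$$
\int x_z\,d\lambda=\int_T^{T+1}u^1\sigma^1(z,\xi)\,dt+\int_0^Tv\xi\,dt .
$$
Substitution in (\ref{rule}) shows that $(u^0,v,u^1)$ is a multiplier for (\ref{lifted}).
\end{proof}

The same proof handles finitely many state constraints of orders greater than one that have a common Slater point. Each constraint then has its own measure and is lifted separately.

For order one the conclusion fails, even with $L^1$ in place of $L^\infty$.

\begin{theorem}\label{negative}
Let $\alpha=1$ and assume (B). In any Volterra lifting of $\Omega$ with bounded kernel, the solvable cost $c_\tau$ has an integrable multiplier for at most countably many $\tau\in(t_0,t_1)$.
\end{theorem}

\begin{proof}
Suppose that multipliers $u_\tau$ exist for all $\tau$ in an uncountable set $D\subset(t_0,t_1)$. We show that two close multipliers prevent the state from oscillating rapidly between the corresponding instants.

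Let $\tau<\tau'$ belong to $D$, and put $v=u_\tau-u_{\tau'}$. Let $y$ satisfy $\sigma(y)\geq0$, and suppose that $z=\Pi y$ has $x_z(\tau)=x_z(\tau')=0$. By (\ref{factor}), both $u_\tau^\top\sigma(y)$ and $u_{\tau'}^\top\sigma(y)$ vanish a.e. Hence $v^\top\sigma(y)=0$ a.e. By (\ref{kkt}), $B^\top v=K^*v+\tilde c_{\tau'}-\tilde c_\tau$. For almost every $t\in(\tau,\tau')$, these two identities give
$$
h(\tau',t)^\top z(t)=v(t)^\top\Bigl(d(t)+\int_0^tK(t,s)y(s)\,ds\Bigr)-(K^*v)(t)^\top y(t).
$$
On the other hand,
$$
x_z'(t)=x_0'(t)+h(t,t)^\top z(t)+\int_0^t\partial_th(t,s)^\top z(s)\,ds .
$$
Combining the two displays, we get
\begin{equation}\label{compact}
x_z'(t)=p(t)+\int_0^TQ(t,s)^\top y(s)\,ds+q(t)^\top y(t)\qquad\mbox{a.e. in }(\tau,\tau'),
\end{equation}
where, with vectors of $\R^n$ extended by zeros,
\begin{gather*}
p=x_0'+v^\top d,\qquad Q(t,s)=\mathbf 1_{\{s<t\}}\bigl(K(t,s)^\top v(t)+\partial_th(t,s)\bigr),\\
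q(t)=h(t,t)-h(\tau',t)-(K^*v)(t).
\end{gather*}
These functions do not depend on $y$. The functions $p$ and $Q$ are integrable. Since $K$ is bounded,
$$
\|q\|_\infty\leq C\bigl(\tau'-\tau+\|u_\tau-u_{\tau'}\|_1\bigr).
$$

The set $D$ has infinitely many condensation points. So there are disjoint open intervals $U_1,U_2,\ldots\subset(t_0,t_1)$, each containing uncountably many points of $D$. An uncountable subset of the separable space $\R\times L^1$ contains distinct points that are arbitrarily close. With $\eta$ from Lemma \ref{arc}, we can therefore choose $\tau_i<\tau_i'$ in $D\cap U_i$ whose functions $p_i,Q_i,q_i$ satisfy $\|q_i\|_\infty\leq\eta/(4i)$. Let $J_i=(\tau_i,\tau_i')$.

Divide $J_i$ into $2N$ equal parts, and let $\chi_i$ take the values $1,-1,1,\ldots,-1$ on them. As $N\to\infty$, these functions tend to zero in the weak$^*$ topology of $L^\infty(J_i)$. By dominated convergence, we can fix $N=N_i$ so large that
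$$
\Bigl|\int_{J_i}\chi_ip_i\,dt\Bigr|+i\int_0^T\Bigl\|\int_{J_i}\chi_i(t)Q_i(t,s)\,dt\Bigr\|\,ds\leq\frac{\eta|J_i|}4 .
$$

Let $f$ be the continuous function that vanishes outside $\bigcup_iJ_i$ and has derivative $\eta\chi_i$ on $J_i$. It is nonnegative and $\eta$-Lipschitz. By Lemma \ref{arc} and the definition of a lifting, there is a bounded $y$ with $\sigma(y)\geq0$ and $x_{\Pi y}=f$ on $[t_0,t_1]$. Choose $i\geq\|y\|_\infty$. As $f(\tau_i)=f(\tau_i')=0$, identity (\ref{compact}) holds on $J_i$. Multiplying it by $\chi_i$ and integrating gives
$$
\eta|J_i|\leq\frac{\eta|J_i|}4+i\,\|q_i\|_\infty|J_i|\leq\frac{\eta|J_i|}2,
$$
a contradiction.
\end{proof}

\begin{example}\label{ex1}
Consider the constraints
$$
|z(t)|\leq1,\qquad1+\int_0^tz(s)\,ds\geq0,\qquad t\in[0,2].
$$
All the data are constant, and every cost is solvable by weak$^*$ compactness. The function $z=0$ satisfies all the constraints strictly. The pointwise constraints satisfy $\beta$-FR with $\beta=1/2$ at every feasible solution.

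Let $\bar z=-1$ on $[0,1]$ and $\bar z=0$ on $(1,2]$. Then (B) holds with $[t_0,t_1]=[1,2]$ and $g=1$. By Theorem \ref{negative}, in every Volterra lifting with bounded kernel the cost $\int_0^\tau z\,dt$ has no integrable multiplier for all but countably many $\tau\in(1,2)$. Neither more variables, nor more constraints, nor a longer horizon changes this.
\end{example}

\begin{example}\label{ex2}
Now integrate once more:
$$
|z(t)|\leq1,\qquad1+\int_0^t(t-s)z(s)\,ds\geq0,\qquad t\in[0,3].
$$
Theorem \ref{positive} gives a lifting with bounded multipliers for every cost. We show that auxiliary variables are indispensable here. In any lifting with $Y=L^\infty([0,3])$ and $\Pi$ the identity, only countably many of the costs $c_\tau$, $2<\tau<3$, have a multiplier.

Let $\bar z$ equal $-1$, $1$ and $0$ on the three unit intervals, so that $x_{\bar z}=0$ on $[2,3]$. For $f\in C_c^2(2,3)$ we have $x_{\bar z+f''}=x_{\bar z}+f$. Put $Sf=\sigma(\bar z+f'')-\sigma(\bar z)$, which is linear in $f$. Let $u_\tau$ be a multiplier for $c_\tau$, and let $X_\tau=\{u_\tau>0\}$. By (\ref{factor}), $\sigma(\bar z)=0$ a.e. on $X_\tau$, and $f(\tau)=\int u_\tau Sf\,d\mu$. If $f\geq0$, then $\bar z+\varepsilon f''$ is feasible for small $\varepsilon>0$, so $Sf\geq0$ a.e. on $X_\tau$.

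Fix $f\geq0$. For $\tau\neq\tau'$ write $f=f_1+f_2$, with nonnegative $f_1,f_2\in C_c^2(2,3)$ and $f_1(\tau)=f_2(\tau')=0$. Then $Sf_1=0$ a.e. on $X_\tau$ and $Sf_2=0$ a.e. on $X_{\tau'}$. The sets $X_\tau\cap\{Sf>0\}$ are therefore disjoint up to null sets. They have positive measure whenever $f(\tau)>0$. Since $\mu$ is finite, there are only countably many such $\tau$. The claim follows, as countably many sets $\{f>0\}$ cover $(2,3)$.
\end{example}

\section{Duality results}\label{duality}

We first state the consequences of Section \ref{optim} for the dual problem. We then admit unbounded kernels and determine, for order one, how much integrability can be required of the dual solutions.

The dual problem of a Volterra lifting is
$$
\begin{array}{ll}
\mbox{maximize} & G(w)=\displaystyle\int_0^{T'}d(t)^\top w(t)\,dt\\[2mm]
\mbox{subject to} & B(t)^\top w(t)-(K^*w)(t)=\tilde c(t)~\mbox{a.e. in}~[0,T'],\\[1mm]
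& w\leq0,\quad w\in L^1([0,T'];\R^{m'}).
\end{array}
\eqno{\mathrm{(SDP)}}
$$
For $K=0$ and bounded $w$ this is the dual problem of \cite{oliveira}. If $w$ is feasible, Fubini's theorem gives
\begin{equation}\label{weak}
F(\Pi y)-G(w)=-\int_0^{T'}w^\top\sigma(y)\,dt\qquad\mbox{for all }y\in Y .
\end{equation}
So weak duality holds. Also, $u$ is a multiplier if and only if $-u$ is feasible for (SDP) and $G(-u)=F^*$. Theorems \ref{positive} and \ref{negative}, together with (\ref{weak}), now give the following.

\begin{corollary}
\begin{enumerate}
\item[(a)] Let $\alpha>1$, assume (S), and use the lifting of Theorem \ref{positive}. For every solvable cost, (SDP) has a bounded optimal solution with value $F^*$. Feasible solutions $y$ and $w$ are both optimal if and only if $w^\top\sigma(y)=0$ a.e.
\item[(b)] Let $\alpha=1$, assume (B), and use any Volterra lifting with bounded kernel. For all but countably many of the costs $c_\tau$, $t_0<\tau<t_1$, every feasible solution of (SDP) satisfies $G(w)<F^*$.
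\end{enumerate}
\end{corollary}

The proof of Theorem \ref{negative} relies on the boundedness of $K$. Without this restriction, multipliers can be obtained for order one as well. In the rest of the section, $\psi:[0,\infty)\to[0,\infty)$ is nondecreasing, and a multiplier is said to be \emph{of class $\psi$} if
$$
\int_Xu\,e^{\psi(u)}\,d\mu<\infty .
$$

\begin{theorem}\label{upper}
Let $\alpha=1$, assume (S), and suppose that $\int_1^\infty\psi(r)r^{-2}dr<\infty$. Then $\Omega$ has a Volterra lifting on $[0,T+1]$ in which every solvable cost has a multiplier of class $\psi$.
\end{theorem}

\begin{proof}
We first choose weights. After adding $\sqrt r$ to $\psi$, we may assume that $\psi$ is unbounded. For integers $j\geq2\psi(1)$, let $r_j=\sup\{r:\psi(r)\leq j/2\}\in[1,\infty)$. Since $r_j<r$ implies $j<2\psi(r)$,
$$
\sum_j\frac1{r_j}=\int_1^\infty\frac{\#\{j:r_j<r\}}{r^2}\,dr\leq\int_1^\infty\frac{2\psi(r)+1}{r^2}\,dr<\infty .
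$$
A convergent positive series remains convergent when its terms are divided by the square roots of its tails. Hence there are $w_j>0$, $j\geq0$, with $\sum_jw_j=1$ and $w_jr_j\to\infty$. For every $\Lambda\geq0$ we then have $\psi(\Lambda/w_j)\leq j/2$ for large $j$. As $e^{1/2}<2$,
\begin{equation}\label{weights}
\sum_{j\geq0}2^{-j}e^{\psi(\Lambda/w_j)}<\infty .
\end{equation}

For $0\leq k<2^j$ let $D_{jk}=[t_{jk},t_{j,k+1})$, with $T$ added to the last interval of each level. Choose disjoint intervals $E_{jk}\subset[0,T]$ of positive length. Divide $(T,T+1)$ into intervals $S_{jk}$ of length $2^{-j}w_j$. Given bounded $z$ and $\xi$, let $f_j$ be the step function with value
$$
x_z(t_{jk})-\frac{2^{-j}}{|E_{jk}|}\int_{E_{jk}}\xi\qquad\mbox{on }D_{jk},
$$
and let $f_{-1}=0$. Then $f_j\to x_z$ uniformly. The lifted system consists of $\sigma^0(z,\zeta)\geq0$ on $[0,T]$ and
$$
\sigma^1(z,\xi)(t):=2^j(f_j-f_{j-1})(t_{jk})\geq0,\qquad t\in S_{jk}.
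$$
The function $x_0$ is Lipschitz and $\|\kappa(t,\cdot)-\kappa(t',\cdot)\|_1\leq C|t-t'|$. So $\sigma^1$ has the form (\ref{slack}), with $d$ and $\int_0^t\|K(t,s)\|\,ds$ bounded.

If $\sigma^1\geq0$, then $0\leq f_0\leq f_1\leq\cdots$, and so $x_z\geq0$. Conversely, let $x_z\geq0$. Since $x_z$ is Lipschitz, there is a bounded $\xi$ for which $f_j=\inf_{D_{jk}}x_z$ on every $D_{jk}$. This $\xi$ gives $\sigma^1\geq0$. Thus the system is a lifting of $\Omega$.

Take $u^0$ and $\lambda$ from Proposition \ref{measure}, and put $u^1=\lambda(D_{jk})/w_j$ on $S_{jk}$. With $\Lambda=\lambda([0,T])$, (\ref{weights}) gives
$$
\int_T^{T+1}u^1e^{\psi(u^1)}\,dt\leq\Lambda\sum_j2^{-j}e^{\psi(\Lambda/w_j)}<\infty .
$$
Moreover, for all bounded $z$ and $\xi$,
$$
\int_T^{T+1}u^1\sigma^1(z,\xi)\,dt=\sum_j\int(f_j-f_{j-1})\,d\lambda=\int x_z\,d\lambda .
$$
By (\ref{rule}), $(u^0,u^1)$ is a multiplier of class $\psi$.
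\end{proof}

The condition on $\psi$ cannot be weakened, even if the Volterra structure is given up altogether.

\begin{theorem}\label{lower}
Let $\alpha=1$, assume (B), and suppose that $\int_1^\infty\psi(r)r^{-2}dr=\infty$. In any lifting of $\Omega$ in the sense of Definition \ref{deflift}, the set of $\tau\in(t_0,t_1)$ for which $c_\tau$ has a multiplier of class $\psi$ has Lebesgue measure zero.
\end{theorem}

\begin{proof}
Suppose not. Then there are a set $D\subset(t_0,t_1)$ of positive outer measure, a constant $M>0$ and multipliers $u_\tau$ such that
\begin{equation}\label{orlicz}
\int_Xu_\tau e^{\psi(u_\tau)}\,d\mu\leq M\qquad(\tau\in D).
\end{equation}
Fix a nonnegative representative of each $u_\tau$. No measurability in $\tau$ will be needed. For finite $Z\subset D$ put
$$
X(Z)=\{\omega\in X:u_\tau(\omega)=0\mbox{ for all }\tau\in Z\}.
$$
By (\ref{factor}), if $\sigma(y)\geq0$ and $x_{\Pi y}$ vanishes on $Z$, then $\sigma(y)$ vanishes a.e. outside $X(Z)$. In that case
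\begin{equation}\label{support}
x_{\Pi y}(\tau)\leq\|\sigma(y)\|_\infty\int_{X(Z)}u_\tau\,d\mu\qquad(\tau\in D).
\end{equation}

\emph{Step 1: a uniform constant.} We claim that there are $L>0$ and an open interval $U$ such that $D\cap U$ has positive outer measure and
\begin{equation}\label{uniform}
\dist(\tau,Z\cup U^c)\leq L\int_{X(Z)}u_\tau\,d\mu
\end{equation}
for all $\tau\in D\cap U$ and all finite $Z\subset D\cap U$.

The outer measure of $D\cap(t_0,t)$ is a continuous, nonconstant function of $t$. So there are disjoint open intervals $U_1,U_2,\ldots\subset(t_0,t_1)$, each meeting $D$ in a set of positive outer measure. If the claim is false, then for every $i$ some $\tau_i$ and $Z_i$ violate (\ref{uniform}) with $U=U_i$ and $L=i$.

Let $f=\eta\dist(\cdot,Z_i\cup U_i^c)$ on $U_i$, and let $f=0$ outside $\bigcup_iU_i$. By Lemma \ref{arc} there is $y$ with $\sigma(y)\geq0$ and $x_{\Pi y}=f$ on $[t_0,t_1]$. Applying (\ref{support}) to $\tau_i$ and $Z_i$ gives $\|\sigma(y)\|_\infty\geq\eta i$ for every $i$. This is impossible, and the claim follows.

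\emph{Step 2: random contact points.} Choose $\rho>0$ so small that
$$
D'=\{\tau\in D:\dist(\tau,U^c)\geq\rho\}
$$
has outer measure greater than $2\rho$. Let $N\geq4$. The intervals of radius $\rho/N$ around a maximal $(\rho/N)$-separated subset of $D'$ cover $D'$. Hence $D'$ contains points $\tau_1<\cdots<\tau_N$ whose gaps are at least $\rho/N$. Define
$$
\nu(\omega)=\frac1N\,\#\{i:u_{\tau_i}(\omega)>0\},\qquad H(s)=\int_X\nu\,e^{-s\nu}\,d\mu .
$$
By Tonelli's theorem,
\begin{equation}\label{budget}
\int_0^\infty H(s)\,ds\leq\mu(X).
\end{equation}

Fix $s\in[1,N/4]$, and form a random set $Z$ by including each $\tau_i$ independently with probability $s/N$. Let $l=\lfloor N/(4s)\rfloor$, so that $N/(8s)\leq l\leq N$. For a given $i$, with probability at least $1-2ls/N\geq1/2$ no point $\tau_k$ with $|k-i|<l$ is included. On this event $\dist(\tau_i,Z\cup U^c)\geq\rho l/N\geq\rho/(8s)$. So the expectation of this distance is at least $\rho/(16s)$.

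On the other hand, a given $\omega$ belongs to $X(Z)$ with probability
$$
(1-s/N)^{N\nu(\omega)}\leq e^{-s\nu(\omega)}.
$$
Take expectations in (\ref{uniform}) and average over $i$. With $a=\rho/(32L)$ we obtain
$$
\frac{2a}s\leq\int_Xe^{-s\nu}\,\frac1N\sum_{i=1}^Nu_{\tau_i}\,d\mu .
$$
Let $r\geq1$. The values $u_{\tau_i}\leq r$ contribute at most $rH(s)$ to the right side. By (\ref{orlicz}), the values $u_{\tau_i}>r$ contribute at most $Me^{-\psi(r)}$. Thus
\begin{equation}\label{key}
\frac{2a}s\leq rH(s)+Me^{-\psi(r)}\qquad(1\leq s\leq N/4,\ r\geq1).
\end{equation}

\emph{Step 3: integration over the scales.} Fix $s\in[1,N/4]$. By (\ref{key}), every $r\geq1$ with $s\leq ae^{\psi(r)}/M$ satisfies $rsH(s)\geq a$. The integral of $r^{-2}$ over these $r$ is therefore at most $sH(s)/a$. Integrate this bound against $ds/s$ over $[1,N/4]$ and use (\ref{budget}). The result is
$$
\int_1^\infty\frac1{r^2}\,\log^+\min\Bigl\{\frac N4,\frac{ae^{\psi(r)}}M\Bigr\}\,dr\leq\frac{\mu(X)}a .
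$$
The constants $a$ and $M$ do not depend on $N$. Letting $N\to\infty$, monotone convergence shows that $r^{-2}(\psi(r)+\log(a/M))^+$ is integrable on $[1,\infty)$. This contradicts the assumption on $\psi$.
\end{proof}

\begin{example}
Example \ref{ex1} satisfies both (S) and (B), so Theorems \ref{upper} and \ref{lower} both apply to it. The choice $\psi(r)=\sqrt r$ gives a Volterra lifting whose multipliers lie in every $L^p$ with $p<\infty$. The class $\psi(r)=r/\log^2(e+r)$ can also be achieved, whereas $\psi(r)=r/\log(e+r)$ cannot.

Finally, apply Theorem \ref{lower} with $\psi(r)=r/i$ for $i=1,2,\ldots$. In every lifting, for almost every $\tau\in(1,2)$, any multiplier $u$ for the cost $\int_0^\tau z\,dt$ satisfies
$$
\int_Xe^{\varepsilon u}\,d\mu=\infty\qquad\mbox{for all }\varepsilon>0 .
$$
In particular, no lifting has bounded multipliers for all costs.
\end{example}

\section{Conclusions}

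We have determined how far reformulation carries the results of \cite{oliveira} towards state constraints. Under Slater's condition, bounded multipliers, strong duality and complementary slackness extend to every order greater than one, after a lifting with bounded kernel. For order one with a regular boundary arc they do not extend in that form: no lifting has bounded multipliers for all solvable costs, and no lifting with bounded kernel has integrable ones. When both assumptions hold and unbounded kernels are admitted, the convergence of $\int_1^\infty\psi(r)r^{-2}dr$ describes exactly the classes of multipliers that can be achieved.

The constructions use Slater's condition and a longer horizon. We have not determined when either can be dispensed with. The constructed kernels are also discontinuous, and we do not know whether Theorem \ref{positive} remains true if smooth kernels are required.

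\begin{thebibliography}{99}

\bibitem{bellman} R. Bellman. Bottleneck problems and dynamic programming. \emph{Proc. Natl. Acad. Sci. USA}, 39:947--951, 1953.

\bibitem{bonnans} J. F. Bonnans, C. de la Vega and X. Dupuis. First and second order optimality conditions for optimal control problems of state constrained integral equations. arXiv:1205.3614, 2012.

\bibitem{borwein} J. M. Borwein and H. Wolkowicz. Regularizing the abstract convex program. \emph{J. Math. Anal. Appl.}, 83:495--530, 1981.

\bibitem{oliveira} V. A. de Oliveira. Continuous-time linear optimization. arXiv:2305.05466, 2023.

\bibitem{fawzi} H. Fawzi and P. A. Parrilo. Lower bounds on nonnegative rank via nonnegative nuclear norms. \emph{Math. Program.}, 153:41--66, 2015.

\bibitem{gouveia} J. Gouveia, P. A. Parrilo and R. R. Thomas. Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.}, 38:248--264, 2013.

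\bibitem{grinold} R. C. Grinold. Continuous programming part one: linear objectives. \emph{J. Math. Anal. Appl.}, 28:32--51, 1969.

\bibitem{hager} W. W. Hager. Lipschitz continuity for constrained processes. \emph{SIAM J. Control Optim.}, 17:321--338, 1979.

\bibitem{levinson} N. Levinson. A class of continuous linear programming problems. \emph{J. Math. Anal. Appl.}, 16:73--83, 1966.

\bibitem{luenberger} D. G. Luenberger. \emph{Optimization by Vector Space Methods}. Wiley, New York, 1969.

\bibitem{meyer} C. Meyer, A. R\"osch and F. Tr\"oltzsch. Optimal control of PDEs with regularized pointwise state constraints. \emph{Comput. Optim. Appl.}, 33:209--228, 2006.

\bibitem{moreira} R. B. Moreira, M. R. C. do Monte and V. A. de Oliveira. A new constraint qualification for continuous-time nonlinear programming based on asymptotic KKT conditions. arXiv:2605.29898, 2026.

\bibitem{pullan} M. C. Pullan. A duality theory for separated continuous linear programs. \emph{SIAM J. Control Optim.}, 34:931--965, 1996.

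\bibitem{ramana} M. V. Ramana. An exact duality theory for semidefinite programming and its complexity implications. \emph{Math. Program.}, 77:129--162, 1997.

\bibitem{reiland} T. W. Reiland. Optimality conditions and duality in continuous programming II. The linear problem revisited. \emph{J. Math. Anal. Appl.}, 77:329--343, 1980.

\bibitem{rothvoss1} T. Rothvoss. Some 0/1 polytopes need exponential size extended formulations. \emph{Math. Program.}, 142:255--268, 2013.

\bibitem{rothvoss2} T. Rothvoss. The matching polytope has exponential extension complexity. \emph{J. ACM}, 64(6), Article 41, 2017.

\bibitem{shindin} E. Shindin and G. Weiss. Symmetric strong duality for a class of continuous linear programs with constant coefficients. arXiv:1403.0112, 2014.

\bibitem{tyndall} W. F. Tyndall. A duality theorem for a class of continuous linear programming problems. \emph{J. Soc. Indust. Appl. Math.}, 13:644--666, 1965.

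\bibitem{dries} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{yannakakis} M. Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.}, 43:441--466, 1991.

\end{thebibliography}

\end{document}
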